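# A Critical Wiring Exponent for Coupled Audio–Visual Cortical Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a young barn owl is fitted with prisms, its auditory map of space moves while its visual map stays in place. Kardar and Zee obtained this asymmetry from linear filters that maximize information less a cost of wiring, and argued that the form of the cost is immaterial. We determine how far this is so. We use their functional for low signal to noise, with isotropic visual spectra that support a bound state, and with weak, spatially white sound. The cost may be any finite positive combination of powers of the connection length. The largest power $p$ has a sharp threshold $p_*\approx3.187$. For $p\le p_*$ the optimal visual field is circularly symmetric in the limit of weak sound, and for generic spectra it is independent of the prism. For each $p>p_*$ we construct an open set of spectra for which the visual field is oriented, and turns through a right angle as a horizontal prism is made stronger, however faint the sound. If the logarithm in the information is kept, then for vision alone and a pure power cost the threshold for circular symmetry falls to $p=2$.

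## I. INTRODUCTION

An animal that finds its prey with two senses must keep them in agreement about where things are. When the senses conflict, at least one of the corresponding neural maps has to change. In the optic tectum of the barn owl this burden falls on hearing: birds raised with prismatic spectacles retune their auditory neurons to match the displaced visual scene [1,2].

Kardar and Zee [3] gave an information-theoretic account of this division of labor, building on work of Bialek, Ruderman and Zee [4]. Their receptive fields are linear filters, and a connection of length $r$ carries a cost $C(r)$. When sound is much less informative than sight, they find that a prism shift $\vec c$ leaves the visual field $F^0$ unchanged, and that the aural field is proportional to $F^0(\vec x-\vec c\,)/(E+C(r))$. They take $C$ to be quadratic, regarding this as the start of a series in $r$, and state that their conclusion is insensitive to this choice. Later work has addressed the dynamics of the aural field [5] and Hebbian mechanisms for the asymmetry [6].

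Here we ask which costs do protect the visual field. For isotropic signals, and costs built from powers of $r$, the answer depends only on the largest power $p$. The conclusion of Ref. [3] holds for generic spectra with a bound state if and only if $p\le p_*$, where $p_*$ is the unique root in $(3,4)$ of

$$
\frac p4\,\Gamma\!\left(\frac p4\right)^2\left|\tan\frac{\pi p}{4}\right|=\Gamma\!\left(\frac p4+\frac12\right)^2,\qquad p_*\approx3.187 .\tag{1}
$$

Above $p_*$ there are environments in which two horizontal prisms of different strengths give orthogonal visual fields. This effect does not diminish as the sound gets weaker.

Behind this is a result on Schrödinger operators. In the plane, the negative-energy ground states of $(-\Delta)^{p/2}+V$ are radial for *every* continuous radial $V$ vanishing at infinity if and only if $p\le p_*$. For $p\le2$ radial symmetry is a classical consequence of the Perron–Frobenius argument [7], which is not available for $p>2$. Ground states of higher order are known to be unique when the Fourier transform of $V$ is negative [8]. On the other side, the lowest mode of a clamped annular plate with a small hole ($p=4$) is not radial [9]. Oriented modes also win in Linsker's Hebbian network when its uniform mode is penalized [10], and symmetry breaking has been proved for a nonlinear fourth-order equation with a non-monotone symbol [11]. Our examples share with Refs. [9,10] the device of a dip at the origin.

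The closest mathematical work is that of Yafaev [12], whose diagonalization by the Mellin transform we borrow (see also Refs. [13,14]). He computed the sharp Hardy–Rellich constant in each angular harmonic, and Eq. (1) is the point where the first two of these constants cross. The constants concern the single potential $|\vec k|^{-p}$. We show that the same crossing governs all radial potentials, and that symmetry is never restored at larger $p$, even though the constants cross back. We have not found this threshold, or its consequence for coupled maps, in the literature.

The model is specified in Sec. II.A, and Sec. II.B shows how a weak sound selects among equally good visual fields. In Sec. II.C we compare the wiring costs of different angular harmonics, which is where $p_*$ appears. Spectra that favor oriented fields are constructed in Sec. II.D. These ingredients are assembled into two theorems in Sec. II.E, and their interpretation and limits are taken up in Sec. III.

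## II. ANALYSIS OF INFORMATION

### A. General Formalism

A tectal cell sums visual and aural inputs through real filters $F_V$ and $F_A$ on the plane, normalized by $\|F_V\|^2+\|F_A\|^2=1$. Norms and limits of filters are in $L^2$, and a hat denotes the unitary Fourier transform. Polar coordinates are $(r,\varphi)$ for $\vec x=(x,y)$, and $(k,\theta)$ for $\vec k$. At low signal to noise, the quantity maximized in Ref. [3] is, up to constant factors,

$$
\mathcal W=\int d^2k\,S(k)|\hat F_V|^2+S_A\|F_A\|^2+2R\int d^2x\,F_V(\vec x-\vec c\,)F_A(\vec x\,)-\mathcal C[F_V]-\mathcal C[F_A].\tag{2}
$$

Here $S$ is the visual spectrum, $S_A$ the aural one, and $R$ the cross-spectrum. We allow the costs

$$
\mathcal C[F]=\int d^2x\,C(r)|F|^2,\qquad C(r)=\sum_{j=1}^N\mu_j\,r^{p_j},\qquad \mu_j,\,p_j>0,\tag{3}
$$

and call $p=\max_jp_j$ the *wiring exponent*. For a single power we write $Q_p[F]=\int d^2x\,r^p|F|^2$. A filter has finite cost exactly when $\hat F$ is in the Sobolev space $H^{p/2}$.

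As in the final formula of Ref. [3], $R>0$ is a constant, and we take $S_A$ to be constant as well. The hierarchy $S_A\ll R\ll S$ assumed there then requires $S$ to have a positive floor. By a *spectrum* we therefore mean a positive continuous function of $k\ge0$ with a limit $S_\infty>0$. The words open and dense refer to the uniform norm on these isotropic functions. *Weak sound* means $R,S_A\to0$. The relative rate will not matter; for instance, $S_A=R^{3/2}$ respects both the hierarchy and the positivity of the signal covariance.

Without sound, the best visual field is a top eigenfunction of

$$
H=S(k)-C(r).
$$

Let $E$ be the top of the spectrum of this operator. Since $(S-S_\infty)(1+C)^{-1}$ is compact, the essential spectrum of $H$ ends at $S_\infty$. We call $S$ *binding* if $E>S_\infty$. This is an open condition, under which $E$ is an isolated eigenvalue with a finite-dimensional eigenspace $\mathcal E$.

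The operator $H$ preserves each *harmonic* $m$, that is, the functions $u(r)e^{im\varphi}$, whose transforms have the form $h(k)e^{im\theta}$. Filters with $m=0$ will be called *round*. Let $E_m=E_{-m}$ be the top of the spectrum in harmonic $m$. Squeezing a round filter toward the origin shows that $E_0\ge S_\infty$.

Degeneracy within one harmonic is accidental: *among spectra with $E_m>S_\infty$, those for which $E_m$ is simple in harmonic $m$ are open and dense.* Openness follows from the continuity of isolated eigenvalues. For density, note that $H$ acts on the profile $h$ as a real operator, so a degenerate level contains real orthonormal profiles $h_1,h_2$. We cannot have both $h_1^2=h_2^2$ and $h_1h_2=0$ almost everywhere. Hence some continuous $U(k)$ of compact support has a matrix on this level that is not a multiple of the identity. By first-order perturbation theory, adding a small multiple of $U$ to $S$ lowers the multiplicity of the top eigenvalue. Finitely many such steps make it simple.

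### B. Coupled Audio–Visual Inputs

Let $S$ be binding, and let $P$ be the orthogonal projection onto $\mathcal E$. Take $S_A\le S_\infty$ and $R<E-S_\infty$. The operator associated with Eq. (2) differs from $H\oplus(S_A-C)$ by a term of norm $R$. The top $\lambda$ of its spectrum thus lies in $[E,E+R]$, while its essential spectrum does not exceed $S_\infty+R<E$. Maximizers therefore exist. Their variational equations are

$$
F_A(\vec x\,)=R\,w(\vec x\,)F_V(\vec x-\vec c\,),\qquad(\lambda-H)F_V=R^2\,w(\vec x+\vec c\,)F_V,\qquad w=\frac1{\lambda-S_A+C}.\tag{4}
$$

The function $w$ is uniformly bounded, and on the orthogonal complement of $\mathcal E$ the operator $\lambda-H$ is bounded below by the gap of $H$. Consequently

$$
\|F_A\|=O(R),\qquad\|(1-P)F_V\|=O(R^2),\tag{5}
$$

uniformly in $\vec c$.

It remains to see which member of $\mathcal E$ is chosen. Projecting Eq. (4) gives

$$
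\frac{\lambda-E}{R^2}\,PF_V=P\,w(\vec x+\vec c\,)F_V .
$$

For any real normalized $G\in\mathcal E$, the pair $\big(G,\,Rw\,G(\vec x-\vec c\,)\big)$ has $\mathcal W$ at most $\lambda$ times its squared norm. This inequality reads

$$
\frac{\lambda-E}{R^2}\ge\int d^2x\,w(\vec x+\vec c\,)\,G^2 .
$$

For weak sound $w\to1/(E+C)$ uniformly. Since $\mathcal E$ is finite-dimensional, the last three displays give the following *selection rule*.

*Along any sequence of maximizers with $R,S_A\to0$ and with shifts converging to $\vec c$, a subsequence of the fields $F_V$ converges to a normalized eigenvector, for the largest eigenvalue, of*

$$
K_{\vec c}=P\,\frac1{E+C(|\vec x+\vec c\,|)}\,P\quad\text{on }\mathcal E.\tag{6}
$$

The strength of the sound has dropped out of Eq. (6), but the prism has not. The visual field is thus safe when $\mathcal E$ is one-dimensional, and may not be otherwise.

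### C. Wiring Costs of the Harmonics

Multiplying $\hat F$ by a power of $e^{i\theta}$ changes its harmonic, but changes neither its norm nor the information it gathers. Only the costs need to be compared.

**Harmonics with $|m|\ge2$.** These never occur in $\mathcal E$. Let $F=u(r)e^{i(n+1)\varphi}$ with $n\ge1$, and set $\hat G=e^{-2i\theta}\hat F$. Suppose first that $\hat F$ is smooth, with compact support away from the origin. Then $\hat F/[i(k_x+ik_y)]$ is the transform of a Schwartz function $\Psi=g(r)e^{in\varphi}$, and

$$
F=(\partial_x+i\partial_y)\Psi=\Big(g'-\frac{ng}{r}\Big)e^{i(n+1)\varphi},\qquad G=(\partial_x-i\partial_y)\Psi=\Big(g'+\frac{ng}{r}\Big)e^{i(n-1)\varphi}.
$$

Hence $|G|^2-|F|^2=2n\,(|g|^2)'/r$, which integrates to

$$
\int_{|\vec x|>r}d^2x\,\big(|F|^2-|G|^2\big)=4\pi n\,|g(r)|^2,\qquad g(r)=-r^n\int_r^\infty\frac{u(s)}{s^n}\,ds.\tag{7}
$$

For fixed $r>0$ both sides are continuous in the $L^2$ norm of $F$, so Eq. (7) holds throughout the harmonic. Integrating it against $C'(r)\,dr$ gives $\mathcal C[G]<\mathcal C[F]$ for every nonzero $F$ of finite cost. Negative harmonics follow by reflection. *For every cost (3), the space $\mathcal E$ therefore lies in the harmonics $m=0,\pm1$.*

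**The harmonics $m=0$ and $m=1$.** Consider a single power $p$. Its cost is diagonalized by the Mellin transform [12,13], as we briefly recall. Let $\hat F=h(k)e^{im\theta}$ with $h\in C_c^\infty(0,\infty)$. Up to a constant phase, the radial profile of $F$ is $u(r)=\int_0^\infty J_m(kr)h(k)\,k\,dk$. Weber's integral gives

$$
\int_0^\infty r^{\zeta-1}u(r)\,dr=2^{\zeta-1}\,\frac{\Gamma\big(\frac{m+\zeta}2\big)}{\Gamma\big(\frac{m+2-\zeta}2\big)}\int_0^\infty k^{1-\zeta}h(k)\,dk
$$

for $0<\operatorname{Re}\zeta<\frac12$. Since $u$ is bounded and decays rapidly, this continues analytically to $\operatorname{Re}\zeta>0$. Put

$$
z=\frac{p+it}4,\qquad\tilde h(t)=\int_0^\infty k^{-2z}h(k)\,dk,\qquad\Phi_m(t)=2^p\left|\frac{\Gamma\big(\frac{m+1}2+z\big)}{\Gamma\big(\frac{m+1}2-z\big)}\right|^2 .
$$

Plancherel's theorem on the line $\zeta=1+2z$ then yields

$$
Q_p[F]=\frac12\int dt\,\Phi_m(t)\,|\tilde h(t)|^2,\qquad\int d^2k\,\frac{|\hat F|^2}{k^p}=\frac12\int dt\,|\tilde h(t)|^2.\tag{8}
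$$

To treat arbitrary spectra we must compare $\Phi_0$ and $\Phi_1$ at every $t$. The reflection formula for the gamma function gives

$$
\frac{\Phi_1}{\Phi_0}=\left|\frac{z\,\Gamma(z)^2}{\Gamma(z+\frac12)^2}\,\tan\pi z\right|^2 .
$$

For $\operatorname{Re}z>0$ the digamma function satisfies

$$
\psi\big(z+\tfrac12\big)-\psi(z)=\int_0^\infty\frac{e^{-zs}\,ds}{1+e^{-s/2}} .\tag{9}
$$

It follows that $\ln[z\Gamma(z)^2/\Gamma(z+\frac12)^2]=\int_0^\infty e^{-4zs}\tanh s\;ds/s$, since the two sides have equal derivatives and vanish as $z\to+\infty$. Taking real parts,

$$
\frac12\ln\frac{\Phi_1(t)}{\Phi_0(t)}=A(t)-\operatorname{artanh}\frac{\cos(\pi p/2)}{\cosh(\pi t/2)},\qquad A(t)=\int_0^\infty e^{-ps}\cos(ts)\,\frac{\tanh s}{s}\,ds.\tag{10}
$$

At $t=0$, as $p$ runs from 3 to 4, the term $A(0)$ is positive and decreasing, while the inverse hyperbolic tangent increases from $0$ to $\infty$. They cross exactly once, at the root $p_*$ of Eq. (1). At $p=4$ we have $\Phi_1(0)=0$ and $\Phi_0(0)=1$. Moreover, for $3<p\le4$ the product formula for the gamma function gives

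$$
\frac{\Phi_0(t)}{\Phi_0(0)}=\prod_{n\ge0}\frac{1+t^2/(4n+2-p)^2}{1+t^2/(4n+2+p)^2}\ge1 .
$$

Thus

$$
\Phi_1(0)<\Phi_0(0)=\min_t\Phi_0(t)\qquad\text{for }p_*<p\le4.\tag{11}
$$

We next show that no other value of $t$ reverses the order sooner:

$$
\Phi_1(t)>\Phi_0(t)\qquad\text{for all }t\neq0\text{ and }0<p\le p_*.\tag{12}
$$

The expansion $\tanh s/s=\sum_{n\ge0}2/[s^2+(n+\frac12)^2\pi^2]$ shows that $\tanh s/s=\int\cos(as)\,d\nu(a)$ for a probability measure $\nu$. By convexity of the reciprocal,

$$
A(t)=\frac12\int\left[\frac p{p^2+(t-a)^2}+\frac p{p^2+(t+a)^2}\right]d\nu(a)\ \ge\ \int\frac{p\,d\nu(a)}{p^2+a^2+t^2}\ \ge\ \frac{A(0)}{1+t^2/p^2}\ >\ 0.
$$

For $1\le p\le3$ the cosine in Eq. (10) is not positive, and Eq. (12) follows at once. For $3<p\le p_*$ and $t\ne0$ we have $1+t^2/p^2<\cosh(\pi t/2)$, and so

$$
A(t)>\frac{A(0)}{\cosh(\pi t/2)}\ge\frac{\operatorname{artanh}\cos(\pi p/2)}{\cosh(\pi t/2)}\ge\operatorname{artanh}\frac{\cos(\pi p/2)}{\cosh(\pi t/2)} .
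$$

The middle step uses $p\le p_*$, and the last uses the convexity of $\operatorname{artanh}$ on $[0,1)$. Finally, $\frac12\ln(\Phi_1/\Phi_0)$ vanishes at $p=0$. For $0<p<1$, Eq. (9) shows that its derivative with respect to $p$ is

$$
\int_0^\infty\frac{e^{-s}\cosh(ps)}{\cosh s}\,\cos(ts)\,ds .
$$

This is positive, because $e^{-(1\pm p)|s|}$ and $1/\cosh s$ have positive Fourier transforms. Equation (12) is now proved.

We must still remove the restriction on the support of $h$. Let the wiring exponent of the cost (3) be $p\le p_*$, and let $F\neq0$ be a filter of finite cost with $\hat F=he^{i\theta}$. By radial mollification and truncation, $\hat F$ is a limit in $H^{p/2}$ of smooth, compactly supported functions in the same harmonic. Each of these vanishes at the origin. Its product with a smooth radial cutoff of width $\delta$ therefore has norm $O(\delta^2)$ in $L^2$ and $O(1)$ in $H^2$. By interpolation the norm in $H^{p/2}$ is $O(\delta^{2-p/2})$, which tends to zero since $p<4$. Hence $\hat F$ is a limit in $H^{p/2}$ of functions $h_ne^{i\theta}$ with $h_n\in C_c^\infty(0,\infty)$.

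For each power $p_j$, the transforms $\tilde h_n$ converge in $L^2(\Phi_1dt)$ to some $\tilde h\ne0$. By Eq. (12) they also converge in $L^2(\Phi_0dt)$. The round filter $G$ with $\hat G=h$ thus satisfies

$$
Q_{p_j}[G]=\frac12\int dt\,\Phi_0|\tilde h|^2<\frac12\int dt\,\Phi_1|\tilde h|^2=Q_{p_j}[F].
$$

Summing over $j$, we conclude that *for $p\le p_*$ every member of $\mathcal E$ is round.*

### D. Signal Correlations

We now show that *for $C=r^p$ with any $p>p_*$, some spectrum has $E_1>E_0$.* Such a spectrum is automatically binding. Two constructions are needed. Indeed, Eq. (10) shows that $\Phi_1\ge\Phi_0$ again for $5\le p\le7$, so that no filter supported away from $k=0$ can profit from being oriented in that range.

**The range $p_*<p\le4$.** Choose $\kappa$ with $\Phi_1(0)<\kappa<\Phi_0(0)$. Let $h(k)=k^{p/2-1}\chi(T^{-1}\ln k)$, where $\chi$ is a smooth bump. Then $\tilde h(t)/T$ is a fixed Schwartz function of $Tt$. Since $\Phi_1$ is continuous and polynomially bounded, the ratio of the two integrals in Eq. (8) tends to $\Phi_1(0)$ as $T\to\infty$. For large $T$ we obtain a normalized filter $F_1$, with $m=1$, for which

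$$
\eta\equiv\kappa\int d^2k\,k^{-p}|\hat F_1|^2-Q_p[F_1]>0 .
$$

Take a continuous window $0\le B(k)\le1$ that equals one on the support of $h$ and vanishes outside a compact annulus $D$ not containing the origin. Set

$$
S(k)=1+\big(M+\kappa k^{-p}\big)B(k).\tag{13}
$$

The trial filter $F_1$ gives $E_1\ge1+M+\eta$.

Suppose that $E_0\ge1+M+\eta$ along a sequence $M\to\infty$. There would then be normalized round filters $F_M$ with

$$
\kappa\int_Dd^2k\,k^{-p}|\hat F_M|^2-Q_p[F_M]-M\int_{\mathbb R^2\setminus D}d^2k\,|\hat F_M|^2\ge\frac\eta2 .
$$

The first term is bounded, so the $\hat F_M$ are bounded in $H^{p/2}$ and their weight outside $D$ tends to zero. A subsequence converges weakly in $H^{p/2}$ and, by Rellich's theorem, strongly in $L^2$. The limit $\hat F$ is radial, is supported in $D$, and obeys $Q_p[F]<\kappa\int k^{-p}|\hat F|^2$. The same strict inequality holds after a slight radial mollification, which contradicts Eqs. (8) and (11). Hence $E_1>E_0$ for large $M$.

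**The range $p>4$.** Here we use the fact that an oriented filter can have a slope at $k=0$, while a round one cannot. Fix $0<\alpha<\min(1,\frac p2-2)$. Choose a continuous radial function $v$, supported in the unit disc, with

$$
\int d^2k\,v<0<\int d^2k\,k^2v .
$$

A narrow central dip surrounded by a positive ring will do. Set

$$
S(k)=M+V(k),\qquad V(k)=\delta^{-4-\alpha}v(k/\delta),\qquad M>\max|V|.\tag{14}
$$

For a normalized round filter,

$$
\hat F(\vec k)-\hat F(0)=\frac1{2\pi}\int d^2x\,\big(\cos\vec k\cdot\vec x-1\big)F .
$$

We have $1-\cos s\le2|s|^{1+\alpha}$, and $r^{2+2\alpha}/(1+r^p)$ is integrable over the plane. By the Cauchy–Schwarz inequality, $\rho=\sup_{k\le\delta}|\hat F(\vec k)-\hat F(0)|$ satisfies

$$
\rho^2\le\text{const}\cdot\delta^{2+2\alpha}\big(1+Q_p[F]\big).
$$

With $a=-\int v$ and $b=\int|v|$, it follows that

$$
\int d^2k\,V|\hat F|^2\le\frac{-a|\hat F(0)|^2+2b\rho|\hat F(0)|+b\rho^2}{\delta^{2+\alpha}}\le\frac{(b+b^2/a)\,\rho^2}{\delta^{2+\alpha}}\le\text{const}\cdot\delta^\alpha\big(1+Q_p[F]\big).
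$$

Thus $E_0\le M+1$ for small $\delta$. On the other hand, fix a smooth, compactly supported $\hat F_1$ that is a nonzero multiple of $k_x+ik_y$ near the origin. For small $\delta$, the integral $\int V|\hat F_1|^2$ is a positive constant times $\delta^{-\alpha}$. Hence $E_1-M\to\infty$, and again $E_1>E_0$.

### E. Results

Following Ref. [3], we measure the prism shift against the length $L$ defined by $C(L)=E$. For $p>2$ let

$$
\xi_*=\left(\frac{p-2}{p+2}\right)^{1/p}.
$$

**Theorem 1.** *Consider the functional (2), with a cost (3) of wiring exponent $p$.*

*(a) Let $p\le p_*$. For every binding spectrum, all members of $\mathcal E$ are round. For an open dense subset of the binding spectra, $\mathcal E$ is spanned by one real normalized filter $F^0$. For these spectra and weak sound, every maximizer satisfies, up to an overall sign and uniformly in $\vec c$,*

$$
F_V=F^0+O(R^2),\qquad F_A=\frac{R\,F^0(\vec x-\vec c\,)}{E+C(r)}+o(R).\tag{15}
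$$

*(b) Let $p>p_*$, and let $J$ be any compact subset of $(0,\infty)$ not containing $\xi_*$. There is a nonempty open set of binding spectra for which $\mathcal E$ has an orthonormal basis $u(r)\cos\varphi$, $u(r)\sin\varphi$, and for which the following holds. If $\vec c=(c,0)$ with $c/L\in J$, then in the limit of weak sound, up to sign,*

$$
F_V\to\begin{cases}u(r)\sin\varphi,&c<\xi_*L,\\[2pt] u(r)\cos\varphi,&c>\xi_*L.\end{cases}\tag{16}
$$

*For all sufficiently weak sound, every maximizer is exactly odd in $y$ in the first case and exactly even in the second. The visual fields in the two cases are therefore orthogonal.*

*Proof.* In part (a), roundness was shown in Sec. II.C and generic simplicity in Sec. II.A. Equation (15) then follows from Eqs. (4) and (5).

For part (b), first let $C=r^p$. Take a spectrum with $E_1>E_0$ from Sec. II.D, and perturb it so that $E_1$ is simple in its harmonic. Higher harmonics are excluded by Sec. II.C, so $\mathcal E$ is a doublet with $m=\pm1$. As it is invariant under reflection and complex conjugation, it has the stated basis with $u$ real. The reflection $y\to-y$ shows that $K_{\vec c}$ is diagonal in this basis. Its cosine entry minus its sine entry is

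$$
\Delta(c)=\int d^2x\,\frac{u(r)^2\cos2\varphi}{E+C(|\vec x+\vec c\,|)} .
$$

Now add a large constant to $S$. This leaves $u$ unchanged and increases $E=L^p$. With $\omega(\xi)=1/(1+\xi^p)$,

$$
E\,\Delta(L\xi)=\int d^2x\;u^2\cos2\varphi\;\,\omega\big(|(\xi,0)+\vec x/L|\big).
$$

Since $p>2$, the function $\omega(|\cdot|)$ has bounded, uniformly continuous second derivatives on the plane, and $\int u^2r^3dr$ is finite. We expand to second order in $\vec x/L$. The constant and linear terms vanish upon integration over $\varphi$, and dominated convergence gives, uniformly in $\xi\in J$,

$$
\lim_{L\to\infty}EL^2\Delta(L\xi)=\frac\pi4\Big(\omega''-\frac{\omega'}{\xi}\Big)\int_0^\infty u^2r^3\,dr,\qquad\omega''-\frac{\omega'}\xi=\frac{p\,\xi^{p-2}\big[(p+2)\xi^p-(p-2)\big]}{(1+\xi^p)^3}.\tag{17}
$$

We may thus fix the added constant so that, on $J$, $\Delta(L\xi)$ is nonzero and has the sign of $\xi-\xi_*$.

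For a general cost with leading term $\mu r^p$, use the spectrum $\mu\Lambda^pS(\Lambda k)$. Measuring lengths in units of $\Lambda$ and dividing by $\mu\Lambda^p$ returns us to the spectrum $S$, with the cost

$$
C_\Lambda(r)=\frac{C(\Lambda r)}{\mu\Lambda^p},\qquad0\le C_\Lambda-r^p\le o(1)\,(1+r^p)\quad\text{as }\Lambda\to\infty .
$$

The operators $S-C_\Lambda$ converge to $S-r^p$ in the norm-resolvent sense. The top doublet, which symmetry prevents from splitting, remains isolated. The quantities $E$, $L$ and $P$ converge, and $1/(E+C_\Lambda)$ converges uniformly. The signs of $\Delta(L\xi)$ on $J$ therefore persist for large $\Lambda$. For the same reasons they persist under small uniform changes of the spectrum, which provides the open set. Equation (16) now follows from the selection rule.

Finally, the reflection $y\to-y$ is a symmetry of Eq. (2). Any nonzero even or odd part of a maximizer is thus itself a maximizer, once normalized. If parts of the wrong parity existed for arbitrarily weak sound, with $c/L\in J$, the selection rule would make a subsequence of their visual fields converge to a nonzero function of the opposite parity. This is impossible. ∎

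Multiplying $S$, $S_A$, $R$ and $C$ by a common factor does not affect the maximizers. The examples in part (b) can therefore be placed inside the hierarchy $S_A\ll R\ll S\ll1$. For a pure power, a dilation achieves this without changing $C$.

Equation (2) keeps only the first term in the expansion of the information. For vision alone, and a pure power cost, the unexpanded problem is to maximize

$$
\mathcal W_{\ln}[F]=\int d^2k\,\ln\big(1+S|\hat F|^2\big)-\mu\,Q_p[F]\tag{18}
$$

over real filters with $\|F\|=1$. Here the quadratic cost lies exactly on the boundary.

**Theorem 2.** *If $0<p\le2$, then for every spectrum and every $\mu>0$ the supremum of (18) over round filters equals its supremum over all filters. If $p>2$, there are spectra, as small as we please, and values of $\mu$ for which the first supremum is strictly smaller.*

*Proof.* The first part is a standard symmetrization. Let $\hat G(\vec k)$ be the root mean square of $|\hat F|$ over all rotations of $\vec k$. The filter $G$ is real, round and normalized, and by concavity of the logarithm it gathers at least as much information as $F$. For $p<2$, $Q_p[F]$ is a positive multiple of

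$$
\iint d^2k\,d^2k'\,\frac{|\hat F(\vec k)-\hat F(\vec k')|^2}{|\vec k-\vec k'|^{2+p}} .
$$

Averaging over rotations and using the triangle inequality gives $Q_p[G]\le Q_p[F]$. The case $p=2$ follows by letting $p\uparrow2$.

For $p\ge4$, multiply a spectrum of Sec. II.D by $\mu$. Since $\ln(1+s)\le s$, round filters have $\mathcal W_{\ln}/\mu\le E_0$. For a real eigenfunction with eigenvalue $E_1$, monotone convergence gives $\mathcal W_{\ln}/\mu\to E_1>E_0$ as $\mu\to0$.

For $2<p<4$, write $q(\hat F)=Q_p[F]$. Between functions with disjoint compact supports, the form $q$ has the kernel

$$
\frac{2^p\,\Gamma(1+p/2)}{\pi\,\Gamma(-p/2)}\;|\vec k-\vec k'|^{-2-p},
$$

which is positive in this range. Let $\phi_1,\phi_2\ge0$ be smooth and radial, and positive exactly on $k<1$ and on $k<3$, respectively. Let $\beta(\vec k)$ be a nonzero, smooth, real, odd function supported in $2<k<3$, with $|\beta|\le1$. Put

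$$
\phi=\phi_1+\epsilon\phi_2,\qquad f=\phi\,e^{i\beta}=\phi_1+\epsilon\phi_2e^{i\beta}.
$$

Then $f$ is the transform of a real filter, and

$$
q(f)-q(\phi)=-2\epsilon\,q\big(\phi_1,\,(1-\cos\beta)\phi_2\big)+O(\epsilon^2)<0
$$

for small $\epsilon>0$. Fix such an $\epsilon$, normalize $\phi$ and $f$, and choose $q_0$ with $q(f)<q_0<q(\phi)$.

Now take $S=\sigma/(1-\sigma\phi^2)$, with any sufficiently small $\sigma>0$. For a normalized filter,

$$
\int d^2k\,\ln\big(1+S|\hat F|^2\big)=I_0-\int d^2k\;Y\big(\sigma(|\hat F|^2-\phi^2)\big),
$$

where $I_0=\int\ln(1+S\phi^2)$, and $Y(s)=s-\ln(1+s)$ is positive except at $s=0$. The filter with transform $f$ attains the value $I_0-\mu q(f)$.

Suppose that round filters reached $I_0-\mu q_0$ along a sequence $\mu\to0$. They would have $Q_p\le q_0$ and $\int Y\to0$. Their transforms are real and bounded in $H^{p/2}$. Since $p>2$, a subsequence converges locally uniformly, and weakly in $H^{p/2}$. The limit is a continuous real function whose square is $\phi^2$. As the disc $k<3$ is connected, the limit is $\pm\phi$. Lower semicontinuity then gives $q(\phi)\le q_0$, a contradiction. For small $\mu$, therefore, round filters fall short of $f$ by at least $\mu(q_0-q(f))$. ∎

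The two theorems do not conflict for $2<p\le p_*$. In the last example $\mu$ is taken to zero at fixed $S$, so the curvature of the logarithm is no longer negligible compared with the cost.

## III. DISCUSSIONS

Theorem 1 settles how far the conclusion of Ref. [3] extends within the costs of Eq. (3), for isotropic binding spectra. Some of its consequences are:

- The quadratic cost of Kardar and Zee protects the visual field, and for generic spectra so does a cubic one. The protection extends well past $p=2$, where the usual positivity argument stops.
- The next term in their expansion, $r^4$, lies beyond the threshold, however small its positive coefficient. In the resulting examples the visual field turns at a shift close to $3^{-1/4}L\approx0.76\,L$.
- Their relation between the aural and visual fields survives, as Eq. (4) shows. What fails is the independence of the visual field from the prism. When the visual field turns, the aural one changes parity with it.
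- For the quadratic functional and weak sound, the loss of symmetry is limited. By Eq. (7), no cost produces harmonics beyond $\cos\varphi$ and $\sin\varphi$.

A rough estimate suggests that exponents on both sides of $p_*$ are reasonable. Suppose that the cost of a fiber is its volume, and that all signals must arrive with the same delay. Conduction speed grows in proportion to the diameter for myelinated axons, and as its square root for unmyelinated ones [15]. The volume then scales as $r^3$ in the first case and as $r^5$ in the second.

The spectra of Sec. II.D were designed for the proof, however, and we make no claim that natural scenes resemble them. An anisotropy of the visual statistics would also in general split the doublet, and the sound would then have to be strong enough to overcome the splitting. An experimental search would best be directed at bimodal cells with oriented visual fields, by comparing their orientations under prisms of different strengths.

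Several questions remain. We have not classified the costs that protect the visual field outside the family (3). Theorem 2 concerns vision alone, and the response of its non-circular fields to a prism has yet to be worked out. It would also be interesting to know whether a learning rule such as those of Refs. [5,6] completes the turn in Eq. (16) within a realistic time, since the gain that drives it is only of order $R^2$.
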